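# A Nearly Linearly Convergent Step-length Rule for the Five-term Hybrid Conjugate Gradient Method at Analytic Singularities of Corank Two, and Finite Termination with Free Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background and Objective:** The five-term hybrid conjugate gradient method has the descent property for all step-lengths, but with Wolfe steps it can converge sublinearly at a singular minimizer. This study asks whether the slowdown can be removed without convexity or a growth condition. **Methodology:** The five-term formula is kept and its line search is replaced by an explicit nonmonotone rule, which tries sequences of steps and may return to a stored iterate. The recurrence with free coefficients is treated separately, as a control system. **Results:** For a real-analytic function with a bounded level set, the new rule reaches gradient norm ε in $O(\log^3(1/\varepsilon))$ evaluations, trials included, if the Hessian has corank at most two at the cluster points. The constant depends on the function and the starting point. For every real-analytic function of $n$ variables that attains its minimum, and almost every starting point, there are real coefficients, of either sign, with which the conjugate gradient recurrence reaches a global minimizer in at most $2n$ iterations. **Conclusion:** In these two settings the Łojasiewicz exponent does not limit the order of convergence. The five-term formula in general corank remains open.

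**Key words:** Unconstrained optimization, hybrid conjugate gradient method, singular Hessian, real-analytic function, nearly linear convergence, finite termination

## INTRODUCTION

Consider the problem:

$$\min\{f(x):x\in\mathbb R^n\}\tag{1}$$

where $f$ is smooth with gradient $g$. A conjugate gradient (CG) method generates:

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}\tag{2}$$

with $g_k=g(x_k)$. On a strictly convex quadratic, suitable coefficients reach the minimizer within $n$ iterations [1]. Hybrid formulas for $\beta_k$ aim to keep some of this speed on general functions while guaranteeing convergence. Adeleke and Osinuga [2] proposed the five-term formula:

$$\beta_k=\frac{\|g_k\|^2-\max\left\{0,\frac{\|g_k\|}{\|g_{k-1}\|}g_k^Tg_{k-1}\right\}}{\max\{\|g_{k-1}\|^2,\ d_{k-1}^T(g_k-g_{k-1}),\ -d_{k-1}^Tg_{k-1}\}}\tag{3}$$

Their Table 1 shows where speed is lost. On the Extended Tridiagonal 1 function with $n=500$, $1000$ and $5000$, the hybrid takes 4337, 5467 and 9353 iterations, while the Fletcher-Reeves method takes at most 93. The successive ratios, 1.261 and 1.711, are almost exactly $2^{1/3}$ and $5^{1/3}$. This is what the decay $\|g_k\|\asymp k^{-3/2}$ predicts, and that is the rate of constant-step steepest descent at the quartic minimizer of this function.

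The descent property of Eq. 3 does not depend on the step-lengths, so they can be redesigned. This study proves two main results for real-analytic functions, convex or not.

- **Five-term formula (Theorem 2).** Suppose that the level set is bounded and that the Hessian has corank at most two at the cluster points. Then an explicit step-length rule needs $O(\log^3(1/\varepsilon))$ evaluations. The singularities may have any order, and they may be saddle points or non-isolated. The rule needs no information about $f$.
- **Free coefficients (Theorem 3).** In any corank, if $f$ attains its minimum, then from almost every $x_0$ some real coefficients in Eq. 2 reach a global minimizer within $2n$ iterations.

Section 2 reviews related work. Section 3 gives the rule and the descent property. Sections 4 and 5 prove the two main results. Section 6 constructs a slow Wolfe run on the test function above, and section 7 concludes.

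## OVERVIEW OF RELATED METHODS AND NEW APPROACH

Equation 3 combines the formulas of Fletcher and Reeves [3], Dai and Yuan [4], Wei *et al.* [5] and Yao *et al.* [6]. It adds one denominator to the hybrid of Jian *et al.* [7]. The convergence theory in these papers gives no rate at singular points. The rates of Das Gupta *et al.* [8] for classical CG formulas require strong convexity.

For analytic functions, the inequality of Łojasiewicz [9] gives convergence of many descent methods [10]. When the Łojasiewicz exponent exceeds $1/2$, the resulting rates are only powers of $1/k$ [11].

Alternating short and long steps goes back to the ravine method of Gelfand and Tsetlin [12]. Kelner *et al.* [13] used such steps for sums of non-interacting strongly convex functions.

The closest result is that of Davis *et al.* [14], with a shorter proof for convex functions in [15]. They alternate short gradient steps with Polyak steps and obtain a local $O(\log^2(1/\varepsilon))$ bound under fourth-order growth. Their use of short steps to reach a ravine, and their reduction of $f$ to that ravine, are adopted here. Their theorem needs less smoothness and has one logarithm fewer. It does not cover a function such as:

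$$(x_2^2-x_1^4)^2+x_1^{100}$$

whose Hessian vanishes at the minimizer and which has two tangent, curved valleys. The new rule handles such valleys by searching for a step-length after which the direction has turned. It returns to stored iterates, as in the watchdog technique [16]. Lemma 1 is a standard type of curve-selection argument, as used by Kurdyka *et al.* [17].

Theorem 3 joins two ideas from other fields. One is the symmetric product in the control theory of mechanical systems, due to Lewis and Murray [18]. The other is that function spaces closed under inner products of gradients have equidistant level sets, as studied for polynomials by Mendes and Radeschi [19]. No earlier application of these ideas to CG termination is known to the author.

## HYBRID CG ALGORITHM AND DESCENT PROPERTY

A *state* is a pair $s=(x,d)$ with $g(x)^Td<0$. Write $u(s)=d/\|d\|$. An *iteration* applies Eq. 2 and 3 with some $\alpha>0$ and evaluates $f$ and $g$ once. The superscript $+$ marks its result.

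Fix integers $a,b\ge2$ and $m\ge1$, and put:

$$h=1/b,\qquad N=b^2m,\qquad M=b^3m$$

A *short iteration* uses $\alpha=h\min\{1,\|g\|^2/\|d\|^2\}$. A *relaxation* makes one short iteration, and then makes further short iterations until one of these satisfies:

$$\|g^+-g\|\le h^2\|g\|\tag{4}$$

Its final state is called *settled*. For $t>0$, $\mathrm{Move}(s,t)$ is the result of one iteration with $\alpha=t/\|d\|$ followed by a relaxation. Put $\mathrm{Move}(s,0)=s$.

**Excursion $E(a,b,m)$:**

**Step 1:** Relax the given state and call the result $s$. Set $R=h^2$.

**Step 2:** Set $w=u(s)$ and $s_1=\mathrm{Move}(s,Ra^{-5})$. Define $\chi(t)=w^Tu(\mathrm{Move}(s_1,t))$.

**Step 3:** Choose $t$ by the first case that applies, and set $s_2=\mathrm{Move}(s_1,t)$:

- If $|\chi|\le0.9$ at $0$ or at $Ra^{-3}$, take the first such value.
- If $\chi$ has the same sign at these two values, take $t=0$.
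- Otherwise bisect $[0,Ra^{-3}]$ by the sign of $\chi$ until $|\chi(t)|\le0.9$.

**Step 4:** Set $s=\mathrm{Move}(s_2,Ra^{-5})$ and replace $R$ by $(1-a^{-10})R$. Return to step 2 until $a^{10}m$ rounds are complete.

The excursion is abandoned if it meets a zero gradient, if a relaxation needs more than $N$ iterations, or if a bisection needs more than $M$ trials. It therefore costs $O(a^{10}b^5m^3)$ evaluations.

**Hybrid CG algorithm:**

**Step 1:** Set $s^{(0)}=(x_0,-g_0)$ and $j=0$.

**Step 2:** Stop if the point $x^{(j)}$ of $s^{(j)}$ is stationary.

**Step 3:** For all $a,b\ge2$ with $a+b\le j$, run $E(a,b,2^{j-a-b})$ from $s^{(j)}$.

**Step 4:** Let $s^{(j+1)}$ have the least value of $f$ among $s^{(j)}$ and all pairs $(x,d)$ visited in step 3. Increase $j$ by one and return to step 2.

Since $\sum a^{10}b^58^{-a-b}<\infty$, computing $x^{(j)}$ takes $O(8^j)$ evaluations in all. A fixed number of vectors is stored. Each $x^{(j)}$ is joined to $x_0$ by five-term iterations with positive step-lengths.

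The descent assertion below is from [2]. The estimate expresses the automatic restart of the formula.

**Theorem 1:** Every iteration with $g^+\ne0$ satisfies $g^{+T}d^+<0$ and:

$$0\le\beta\le\frac{\|g^+\|^2}{\|g\|^2},\qquad \|d^++g^+\|\le\frac{\|d\|\,\|g^+-g\|^2}{2\|g\|^3}\,\|g^+\|\tag{5}$$

**Proof:** Let $\theta$ be the angle between $g$ and $g^+$, and let $D\ge\|g\|^2$ be the denominator in Eq. 3. Then $\beta=\xi\|g^+\|^2/D$ with $\xi=1-\max\{0,\cos\theta\}\in[0,1]$.

Since $D\ge d^T(g^+-g)>d^Tg^+$, it follows that $g^{+T}d^+=-\|g^+\|^2(1-\xi d^Tg^+/D)<0$. Finally, $\xi\le1-\cos\theta\le\|g^+-g\|^2/(2\|g\|\|g^+\|)$, which gives Eq. 5. ∎

Suppose that $g$ is $L$-Lipschitz along a short iteration. Since $\alpha^2\|d\|^3\le h^2\|g\|^3$, Eq. 5 gives:

$$\|x^+-x\|\le h\|g\|,\qquad\|d^++g^+\|\le\tfrac12L^2h^2\|g^+\|\tag{6}$$

Hence, when $Lh$ is small, every iteration of a relaxation after the first satisfies:

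$$h/2\le\alpha\le h,\qquad f(x^+)\le f(x)-\tfrac12h\|g\|^2\tag{7}$$

## GLOBAL CONVERGENCE AND RATE

**Assumption:**

- (i) $f$ is real analytic on $\mathbb R^n$
- (ii) The set $\Omega=\{x:f(x)\le f(x_0)\}$ is bounded

Let $p$ be a stationary point, and translate so that $p=0$ and $f(0)=0$. Let $H=\nabla^2f(0)$ and $K=\ker H$. The *corank* is $\dim K$. Let $Q$ and $P$ be the orthogonal projections onto $K$ and $K^\perp$.

By the implicit function theorem, there is an analytic map $\zeta$ from a neighborhood of $0$ in $K$ to $K^\perp$ with $\zeta(0)=0$ and $Pg(y+\zeta(y))=0$. The reduced function $\varphi(y)=f(y+\zeta(y))$ satisfies $\nabla\varphi(y)=g(y+\zeta(y))$. Since $H$ is invertible on $K^\perp$, one has $\|Px-\zeta(Qx)\|\le C\|Pg(x)\|$ near $0$. Therefore:

$$\|g(x)-\nabla\varphi(Qx)\|\le C\|Pg(x)\|\tag{8}$$

If $\varphi\not\equiv0$, let $\psi$ be its lowest nonzero homogeneous term, of degree $\ell$. Call $p$ *admissible* if at least one of the following holds:

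- The corank is at most two
- $\varphi\equiv0$
- $\psi$ vanishes only at the origin of $K$

The last two cases allow any corank. They include Morse-Bott points and isolated minimizers with fourth-order growth.

Two results from [9] are used:

- *Gradient inequality.* Near $0$, $\|g\|\ge c|f|^\vartheta$ for some $c>0$ and $\vartheta\in(0,1)$.
- *Curve selection.* If $0$ is in the closure of a semianalytic set, there is an analytic arc $\gamma$ with $\gamma(0)=0$ and $\gamma(t)$ in that set for small $t>0$.

**Lemma 1:** For each $\nu>0$, all $x$ sufficiently near $0$ with $f(x)\ge0$ satisfy $g(x)^Tx\ge-\nu\|g(x)\|\|x\|$.

**Proof:** The exceptions form a semianalytic set. If they accumulate at $0$, select an arc $\gamma$ in this set. The unit vectors along $\gamma(t)$ and $\gamma'(t)$ have the same limit as $t\downarrow0$. Hence $(f\circ\gamma)'(t)<0$ for small $t>0$. This gives $f(\gamma(t))<0$, a contradiction. ∎

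The following conventions apply in Lemmas 2-4. Constants $C$ depend only on $f$ and $p$. The integer $a$ is chosen large first, and $b$ is then chosen large. The symbol $o(1)$ denotes a quantity that tends to zero as $b\to\infty$ with $a$ fixed, uniformly in $m$ and in the run.

Put $\varepsilon=e^{-m}$. The aim is to refute the hypothesis:

$$f>\varepsilon\ \text{ at every point visited by the excursion}\tag{9}$$

Fix a ball about $0$ on which $|f|\le\|g\|\le1$ and $g$ is $L$-Lipschitz, with $L\ge1$. All points considered below lie in it when $b$ is large. By Eq. 9, the visited ones have $\|g\|>\varepsilon$.

**Lemma 2:** Assume Eq. 9. Let a relaxation start at $z_0$, where $\|z_0\|\le\rho\le2h^2$ and $\|Pz_0\|\le Ch\rho$. For large $b$:

**(a)** It stops within $N$ iterations and stays within $C\sqrt h\,\rho$ of $z_0$.

**(b)** Its final state $(x,d)$ satisfies the following, with $C_1\ge1$ independent of the constant in the hypothesis:

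$$\|Pg\|\le C_1h\|g\|,\qquad\|d+g\|\le C_1h^2\|g\|,\qquad\|Px\|\le C_1\|x\|^2\tag{10}$$

**(c)** If one of its points $z$ has $\|Pg(z)\|\le2C_1h\|g(z)\|$, then the final gradient is within $Ch\|g(z)\|$ of $g(z)$.

**Proof:** Denote the points by $z_i$, and put $g_i=g(z_i)$ and $q_i=Pg_i$. Let $\mu$ be the least modulus of a nonzero eigenvalue of $H$, with $\mu=1$ if $H=0$. For $i\ge1$ and $\|z_i\|\le2\rho$, Eq. 6 gives:

$$g_{i+1}-g_i=-\alpha_iHq_i+\alpha_ir_i,\qquad\|r_i\|\le Ch^2\|g_i\|\tag{11}$$

If iteration $i$ passes the test in Eq. 4, then $\|q_i\|\le Ch\|g_i\|$. If it fails, then:

$$\|q_i\|\ge h\|g_i\|/(2L),\qquad\|r_i\|\le\mu\|q_i\|/4\tag{12}$$

Let $V_i$ be the norm of the component of $q_i$ in the negative eigenspaces of $H$, minus the norm of its component in the positive eigenspaces. Then $|V_i|\le\|q_i\|$. At a failing iteration, Eq. 11 and 12 give:

$$V_{i+1}-V_i\ge\tfrac12\mu\alpha_i\|q_i\|\tag{13}$$

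Thus, if iterations $i,\dots,i'-1$ all fail:

$$\sum_{l=i}^{i'-1}\alpha_l\|q_l\|\le\frac2\mu\left(\|q_i\|+\|q_{i'}\|\right)\tag{14}$$

*Displacement.* Taylor's formula gives $\|g_0\|\le Ch\rho$. Hence $\|z_1-z_0\|\le Ch^2\rho$ and $f(z_1)\le Ch^2\rho^2$.

Suppose that $z_1,\dots,z_i$ have norm at most $2\rho$ and that iteration $i$ is made. By Eq. 7 and 9, $\|g_l\|\le C\sqrt h\,\rho$ for $1\le l\le i$. Also $\|Qg_l\|\le C\rho^2$, because $QH=0$.

Call $l\in\{1,\dots,i\}$ *slow* if $\|Qg_l\|>\|q_l\|$. The sum $\sum_{l=1}^i\alpha_l\|g_l\|$ is bounded in three parts.

- For indices $l<i$ that are not slow, $\|g_l\|\le2\|q_l\|$. By Eq. 14 they contribute at most $C\sqrt h\,\rho$.
- If slow indices exist, let $i_1$ and $i_2$ be the first and last. Both have $\|q\|\le C\rho^2$. By Eq. 12 and 14, the indices $i_1\le l<i_2$ contribute at most $C\rho^2/h\le Ch\rho$.
- The indices $i_2$ and $i$ contribute at most $Ch^{3/2}\rho$.

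So $\|z_{i+1}-z_0\|\le C\sqrt h\,\rho<\rho$, and the displacement bound follows by induction.

*Termination.* By Eq. 12 and 13, each failing iteration raises $V_i$ by at least:

$$\tfrac14\mu h\max\{|V_i|,\ h\varepsilon/(2L)\}$$

Since $|V_i|\le1$, there are at most $Cb(m+\log b)$ failing iterations. This is less than $N-2$ for large $b$, which proves (a).

*Part (b).* The first two inequalities follow from the passed test and Eq. 6. They imply $\|Pg\|\le\|Qg\|\le C\|x\|^2$. Since $g(x)=Hx+O(\|x\|^2)$, the third follows.

*Part (c).* The first iteration changes the gradient by at most $Lh\|g_0\|$, and the last changes it by a relative amount at most $h^2$. It remains to compare $g_i$ and $g_{i'}$, where $1\le i\le i'$, iteration $i'$ is the last, and $\|q_i\|\le Ch\|g_i\|$. Equations 11, 12 and 14 give:

$$\|g_{i'}-g_i\|\le C(\|q_i\|+\|q_{i'}\|)\le Ch(\|g_i\|+\|g_{i'}\|)$$

For small $h$ this proves (c). ∎

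Let $s=(x,d)$ satisfy Eq. 10, and let $\|x\|+t\le2R\le2h^2$. Then $\|P(x+tu(s))\|\le ChR$, so Lemma 2 applies with $\rho=2R$. The point $x(t)$ of $\mathrm{Move}(s,t)$ therefore satisfies:

$$\|x(t)-x-tu(s)\|\le C\sqrt h\,R\tag{15}$$

**Lemma 3:** Assume Eq. 9. Consider two such moves made from the same state, with lengths $t,t'\ge0$ and $|t-t'|\le2^{-M}$. For large $b$, their final unit directions differ by at most $Ch$.

**Proof:** Regard $\beta d$ as a function of $(g,g^+,d)$. It is positively homogeneous of degree one. Consider the cone $\|g^+\|,\|d\|\le\Gamma\|g\|$, where $\Gamma\ge1$.

At $\|g\|=1$, the numerator in Eq. 3 and its local Lipschitz constant are $O(\Gamma^2)$. The denominator is at least $1$ and has local Lipschitz constant $O(\Gamma)$. So $\beta d$ has local Lipschitz constant $O(\Gamma^4)$.

The same bound holds between any two triples in the cone. If their distance is at most $\|g\|/2$, the segment joining them lies in the cone with constant $3\Gamma$. Otherwise use $\|\beta d\|\le\Gamma^3\|g\|$ at both triples.

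The short displacement $\alpha d$ is a $3h$-Lipschitz function of $(g,d)$. By Eq. 5 and 6, one may take $\Gamma=3/\varepsilon$ in the first two iterations of a move and $\Gamma=2$ afterwards. If $t,t'>0$, the gradients of the two moves at equal indices therefore differ by at most:

$$C^{N+2}\varepsilon^{-8}2^{-M}\le h^2\varepsilon$$

for large $b$. When the first move stops, the other is thus at a point that satisfies the hypothesis of Lemma 2(c). That statement and Eq. 10 give the claim.

If $t'=0$, the relaxation in the other move starts at a point whose gradient is within $L2^{-M}\le h^2\varepsilon$ of $g(x)$. Lemma 2(c) applies again. ∎

**Lemma 4:** Let $p$ be admissible. There are $a,b$ such that, for every $m\ge1$, the excursion $E(a,b,m)$ started from any state within $b^{-3}$ of $p$ visits a point with $f\le f(p)+e^{-m}$.

**Proof:** Assume Eq. 9. Lemma 2 with $\rho=h^2$ shows that step 1 gives a settled state with $\|x\|\le R=h^2$. If $\varphi\equiv0$, Eq. 8 and 10 force its gradient to vanish, a contradiction. So $\psi$ is defined.

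It suffices to show that every round is completed and preserves $\|x\|\le R$. After $a^{10}m$ rounds this gives $\|g\|\le Lh^2e^{-m}\le\varepsilon$, which is the required contradiction.

Consider a round that starts with $\|x\|\le R$. By Eq. 15, its settled points lie within $O(a^{-3})R$ of $x$. Lemma 2 shows that its relaxations stop. An unsuccessful bisection would leave two lengths within $2^{-M}$ of each other whose values of $\chi$ differ by more than $1.8$, and Lemma 3 excludes this. So the round is completed.

If $\|x\|\le R/2$, the bound is preserved for large $a$. Assume from now on that $\|x\|>R/2$. All settled points of the round then have norms in $[R/3,7R/6]$.

For a settled state $s'$ at $x'$, define the inward cosine $c(s')=-u(s')^Tx'/\|x'\|$. Lemma 1 and Eq. 10 give:

$$c(s')\ge-o(1)\tag{16}$$

Apply Eq. 15 and 16 to the three accepted moves. The final point $x_{\rm new}$ satisfies:

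$$\frac{\|x_{\rm new}\|^2}{R^2}\le1-\tfrac23a^{-5}\big(c(s)+c(s_2)\big)+2a^{-10}+\frac{t^2}{R^2}+o(1)\tag{17}$$

where $t\le Ra^{-3}$ is the length chosen in step 3.

By Eq. 10, both $u(s')$ and $x'/\|x'\|$ are within $o(1)$ of $K$. Put $\omega=Qx'/\|Qx'\|$. On any set where $|\psi(\omega)|$ is bounded away from zero, Eq. 8 and Euler's identity give:

$$u(s')=-\frac{\nabla\psi(\omega)}{\|\nabla\psi(\omega)\|}+o(1),\qquad c(s')=\frac{\ell\,\psi(\omega)}{\|\nabla\psi(\omega)\|}+o(1)\tag{18}$$

In view of Eq. 16, such a settled state has $\psi(\omega)>0$. There are three cases.

**Case I:** $\psi$ vanishes only at the origin. This includes corank one. By Eq. 18, $c(s)+c(s_2)$ is bounded below by a positive constant independent of $a$.

**Case II:** $\dim K=2$ and $|w^Tu(s_2)|\le0.9$. For unit vectors $v,v_1,v_2$ in a plane:

$$|v^Tv_1|+|v^Tv_2|\ge\sqrt{1-(v_1^Tv_2)^2}$$

The radial directions at $s$ and $s_2$ differ by $O(a^{-3})$. With Eq. 16, this gives $c(s)+c(s_2)\ge\sqrt{0.19}-O(a^{-3})-o(1)\ge1/3$.

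**Case III:** Neither of the above holds. Then $\dim K=2$, $t=0$ and $s_2=s_1$. Moreover, $\chi(0)$ and $\chi(Ra^{-3})$ have the same sign and modulus above $0.9$. It will be shown that $c(s_1)\ge a^{-4}$.

Write $\psi=r^\ell A(\theta)$ in polar coordinates on $K$. The nonzero trigonometric polynomial $A$ has a finite nonempty zero set $Z$, and each zero has finite order. Hence there is $\kappa>0$ such that, off $Z$:

$$\frac{\ell|A|}{\sqrt{\ell^2A^2+A'^2}}\ge\kappa\,\mathrm{dist}(\theta,Z)$$

Suppose that $c(s_1)<a^{-4}$. By Eq. 18, the polar angle of $s_1$ is within $O(a^{-4})$ of some $\theta_0\in Z$. By Eq. 16, $u(s_1)$ is within $O(a^{-4})$ of a unit vector $e\in K$ perpendicular to the ray $\theta_0$. Orient $\theta$ to increase along $e$.

By Eq. 15, the state $s'=\mathrm{Move}(s_1,Ra^{-3})$ has a polar angle $\theta'$ with:

$$\tfrac12a^{-3}\le\theta'-\theta_0\le4a^{-3}$$

For large $a$, Eq. 18 applies at $s'$, so $A(\theta')>0$. If the zero $\theta_0$ has order $k\ge1$, then:

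$$A'(\theta')/A(\theta')=k/(\theta'-\theta_0)+O(1)\ge a^3/5$$

Thus $u(s')=-e+O(a^{-3})+o(1)$, which is nearly opposite to $u(s_1)$. The two values of $\chi$ then have opposite signs, a contradiction. Hence $c(s)+c(s_2)\ge a^{-4}-o(1)$.

In cases I and II, the gain in Eq. 17 has order $a^{-5}$ and the loss is $O(a^{-6})$. In case III, the gain is at least $\tfrac23a^{-9}-o(1)$ and the loss is $2a^{-10}+o(1)$. Choosing $a$ and then $b$ large gives $\|x_{\rm new}\|^2\le(1-2a^{-10})R^2$ in every case. So $\|x_{\rm new}\|\le(1-a^{-10})R$. ∎

**Theorem 2:** Let assumptions (i)-(ii) hold, and suppose that the Hybrid CG algorithm does not stop at a stationary point. Then $g(x^{(j)})\to0$. Put $f_*=\lim f(x^{(j)})$. If every cluster point of $\{x^{(j)}\}$ is admissible, there is $c>0$ such that for all large $j$:

$$f(x^{(j)})-f_*\le e^{-c2^j},\qquad\|g(x^{(j)})\|\le e^{-c2^j}\tag{19}$$

In that case, accuracy $\varepsilon$ in both quantities takes $O(\log^3(1/\varepsilon))$ evaluations as $\varepsilon\to0$, with a constant depending on $f$ and $x_0$.

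**Proof:** The points $x^{(j)}$ lie in the compact set $\Omega$. Let $L$ be a Lipschitz constant of $g$ on a ball containing a neighborhood of $\Omega$. Fix a large $b_0$ and put $h=1/b_0$.

For $j\ge b_0+2$, step 3 includes an excursion with $b=b_0$. Its first iteration follows a descent direction, so it raises $f$ by at most $\tfrac12Lh^2\|g(x^{(j)})\|^2$. Its second iteration satisfies Eq. 7. Consequently:

$$f(x^{(j)})-f_*\ge f(x^{(j)})-f(x^{(j+1)})\ge\|g(x^{(j)})\|^2/(4b_0)\tag{20}$$

So $g(x^{(j)})\to0$, and every cluster point is stationary with value $f_*$.

Now suppose that all cluster points are admissible. Lemma 4 assigns to each of them a pair $(a,b)$ and an open ball. The cluster set is compact, so finitely many of these balls cover it. Their union contains $x^{(j)}$ for all large $j$.

Let $j_0$ be the largest $a+b$ among these finitely many pairs. For large $j$, Lemma 4 gives $f(x^{(j+1)})\le f_*+\exp(-2^{j-j_0})$. With Eq. 20, this proves Eq. 19. The evaluation bound follows because $x^{(j)}$ costs $O(8^j)$ evaluations. ∎

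For $n=2$, admissibility is automatic. The proof uses the restart property of Eq. 3 rather than conjugacy, so it also applies with $\beta_k\equiv0$.

## FINITE TERMINATION IN ARBITRARY CORANK

Cases II and III above use the geometry of the plane. When $\beta_k$ is also free, a different argument removes the restriction on corank. In this section $\alpha_k$ and $\beta_k$ may have either sign, and descent is not required.

Let $\mathcal A$ be the smallest real vector space of functions that contains $f$ and is closed under $(F,G)\mapsto\nabla F^T\nabla G$.

**Lemma 5:** Let assumption (i) hold and let $F\in\mathcal A$. For every $k\ge0$, the function:

$$x\mapsto\frac{d^k}{dt^k}\Big|_{t=0}f(x+t\nabla F(x))$$

belongs to $\mathcal A$.

**Proof:** Locally in $x$ and for small $t$, define an analytic function $W$ by:

$$W(t,x+t\nabla F(x))=F(x)+\tfrac12t\|\nabla F(x)\|^2$$

Differentiation gives $\nabla W(t,x+t\nabla F(x))=\nabla F(x)$ and $\partial_tW=-\tfrac12\|\nabla W\|^2$. The Taylor coefficients $W_j$ in $t$ therefore satisfy:

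$$W_0=F,\qquad(j+1)W_{j+1}=-\tfrac12\sum_{i=0}^j\nabla W_i^T\nabla W_{j-i}$$

So they are members of $\mathcal A$ that do not depend on the neighborhood.

Put $G_0=f$ and $G_{k+1}=\partial_tG_k+\nabla W^T\nabla G_k$. By induction, the Taylor coefficients in $t$ of every $G_k$ belong to $\mathcal A$. By the chain rule, the function in the statement is $G_k(0,\cdot)$. ∎

**Lemma 6:** Let assumption (i) hold. There is a closed set $\Sigma$ of measure zero with the following property. For every $x_0\notin\Sigma$ and every $p\in\mathbb R^n$, some $F\in\mathcal A$ satisfies $f(x_0+\nabla F(x_0))=f(p)$.

**Proof:** Assume that $f$ is not constant. Let $\nu$ be the largest dimension of the spaces $\{\nabla F(x):F\in\mathcal A\}$, and let $\Sigma$ be the set where the dimension is smaller. This set is closed. It lies in the zero set of a nonzero analytic Gram determinant, so it has measure zero.

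For $x_0\notin\Sigma$, choose $F_1,\dots,F_\nu\in\mathcal A$ with independent gradients at $x_0$. Define the closed set:

$$\Lambda=\{x:F(x)=F(x_0)\text{ for all }F\in\mathcal A\}$$

Let $q$ be a point of $\Lambda$ nearest to $p$. The functions $\nabla F_i^T\nabla F_j$ belong to $\mathcal A$, so the Gram matrices at $q$ and $x_0$ agree. The gradients $\nabla F_i$ are therefore independent near $q$.

Near $q$, the equations $F_i=F_i(q)$ define a connected manifold. By the maximality of $\nu$, every $\nabla F$ with $F\in\mathcal A$ is normal to this manifold. Each such $F$ is thus constant on it, so the manifold lies in $\Lambda$.

As $q$ is nearest to $p$, the vector $p-q$ is normal to the manifold. Hence $p-q=\nabla F(q)$ for a linear combination $F$ of the $F_i$.

Since $q\in\Lambda$, Lemma 5 shows that $f(q+t\nabla F(q))$ and $f(x_0+t\nabla F(x_0))$ have the same Taylor series at $t=0$. Both are analytic on $\mathbb R$, so they agree at $t=1$. ∎

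Two facts about finitely many complete analytic vector fields are needed:

- The orbit of a point under their flows, with times of either sign, is an immersed submanifold. Its tangent spaces consist of the values of the Lie algebra that the fields generate [20, 21].
- If the orbit has dimension $r$, then some composition of $r$ of these flows, applied to the point, has rank $r$ as a function of the $r$ times at some choice of those times [22].

**Theorem 3:** Let $f$ be real analytic on $\mathbb R^n$ and attain its minimum. For every $x_0$ outside a closed set of measure zero, there are real coefficients $\alpha_k,\beta_k$ with which Eq. 2 reaches a global minimizer in at most $2n$ iterations.

**Proof:** Assume that $f$ is not constant. Let $p$ be a global minimizer, let $x_0\notin\Sigma$ and take $F$ from Lemma 6. Then $g(x_0)\ne0$, since otherwise all gradients of members of $\mathcal A$ would vanish at $x_0$.

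On pairs $(x,v)\in\mathbb R^{2n}$, consider the complete vector fields $X=(v,0)$ and $Y_G=(0,\nabla G(x))$. Call a flow of $X$ a *drift* and a flow of $Y_f$ a *kick*. Direct calculation gives:

$$[Y_G,[X,Y_{G'}]]=Y_{\nabla G^T\nabla G'}$$

So $Y_F$ belongs to the Lie algebra generated by $X$ and $Y_f$.

Let $\mathcal O$ be the orbit of $z_0=(x_0,0)$ under drifts and kicks, and let $r\le2n$ be its dimension. Choose a composition $T_\tau$ of $r$ flows such that $\tau\mapsto T_\tau z_0$ has rank $r$ at some $\tau^*$. The points $T_{\tau^*}^{-1}T_\tau z_0$ cover a neighborhood of $z_0$ in $\mathcal O$. The two middle flows merge, so each of these points is reached by at most $2r-1$ flows. After adjacent flows of the same type are merged, at most $r$ are kicks.

The field $Y_F$ is tangent to $\mathcal O$. For small $\lambda\ne0$, its integral curve $(x_0,\lambda\nabla F(x_0))$ therefore lies in that neighborhood. A final drift of duration $1/\lambda$ reaches $x_0+\nabla F(x_0)$, which is a global minimizer by Lemma 6.

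An initial drift has no effect. So the whole path has the form:

$$v_k=v_{k-1}-c_kg(x_k),\qquad x_{k+1}=x_k+t_kv_k,\qquad v_{-1}=0\tag{21}$$

with at most $2n$ steps. Remove each zero kick by merging the adjacent drifts. Then $d_k=v_k/c_k$, $\beta_k=c_{k-1}/c_k$ and $\alpha_k=t_kc_k$ turn Eq. 21 into Eq. 2. ∎

Some starting points must be excluded, since Eq. 2 cannot leave a stationary point. Theorem 3 is an existence statement, but nearly optimal coefficients can be found from trial runs.

**Corollary 1:** Under the hypotheses of Theorem 3, a rule that evaluates $f$ and $g$ only along runs of Eq. 2 from $x_0$ can find a point with $f-\min f\le\varepsilon$ in $O(\log^{4n}(1/\varepsilon))$ evaluations. The constant depends on $f$ and $x_0$.

**Proof:** In Eq. 21, $f(x_{2n})$ is an analytic function of the $4n$ numbers $c_k,t_k$. By Theorem 3 it attains the value $\min f$ on some cube $[-b_0,b_0]^{4n}$.

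At stage $j$, for each $b=1,\dots,j$, form its tensor Chebyshev interpolant of degree $2^{j-b}$ on $[-b,b]^{4n}$. Run Eq. 21 at a minimizer of the interpolant on that cube, and keep the best result. Stages up to $j$ cost $O(2^{4nj})$ evaluations.

Polynomial approximation of a function analytic near a cube converges geometrically in the degree [23]. The same holds for these interpolants, whose Lebesgue constants grow polylogarithmically. The run with $b=b_0$ therefore has error $O(e^{-c2^j})$ for some $c>0$. ∎

## TEST PROBLEM

The Extended Tridiagonal 1 function [24] is a sum of independent blocks $(x_1+x_2-3)^2+(x_1-x_2+1)^4$. A similarity transformation turns one block into:

$$f(x,y)=x^4/4+y^2/2\tag{22}$$

**Theorem 4:** For every sufficiently small $x_0>0$, the five-term method on Eq. 22 has a run from $(x_0,x_0^3/2)$ with $\|g_k\|\asymp k^{-3/2}$. All its steps satisfy the standard Wolfe conditions with the values $\delta=10^{-4}$ and $\sigma=0.9$ used in [2].

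**Proof:** Choose the steps so that $g_k=x_k^3(1,(-1)^k)$ for $k\ge1$. Write:

$$d_k=-x_k^3(v_k,(-1)^kw_k),\qquad S_k=v_k+w_k,\qquad D_k=v_k-w_k$$

Up to errors $O(x_0^2)$, the first step has $\alpha_0=3$, slope ratio $g_1^Td_0/g_0^Td_0=0.4$ and $\beta_1=\tfrac85(1-10^{-1/2})$. Thus $(S_1,D_1)$ is close to $(2.55,1.64)$, which lies inside the box $B=[2.4,4]\times[1.5,2.1]$.

Suppose that $(S_k,D_k)\in B$, so that $w_k\ge0.15$. The next step must solve $\alpha w_k=1+(1-\alpha v_kx_k^2)^3$, which has a root $\alpha_k=2/w_k+O(x_k^2)$. The gradients $g_k$ and $g_{k+1}$ are orthogonal, and the third denominator in Eq. 3 is the largest. Up to errors $O(x_k^2)$:

$$\beta_{k+1}=\frac2{S_k},\qquad S_{k+1}=2+\frac{2D_k}{S_k},\qquad D_{k+1}=2,\qquad\frac{g_{k+1}^Td_k}{g_k^Td_k}=\frac{D_k}{S_k}$$

Since $D_k/S_k\in[0.375,0.875]$, the box is invariant for small $x_0$, and every slope ratio lies in $[0.3,0.9]$. The upper bound is the curvature condition. By convexity, the lower bound implies sufficient decrease.

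Finally, $x_{k+1}=x_k-\alpha_kv_kx_k^3$, with $\alpha_kv_k$ between two positive constants. Hence $x_k\asymp k^{-1/2}$ and $\|g_k\|\asymp k^{-3/2}$. ∎

With $n/2$ identical blocks, the gradient norm is multiplied by $\sqrt{n/2}$. Such a run therefore needs a number of iterations of order $n^{1/3}$ at a fixed tolerance. This agrees with the counts in [2], although the run is not claimed to be the one computed there. Identical blocks remain identical under the new rule, so Theorem 2 applies on their invariant plane. The order $\varepsilon^{-2/3}$ is then replaced by $\log^3(1/\varepsilon)$.

## CONCLUSION

With a different step-length rule, the five-term hybrid converges nearly linearly on real-analytic functions with a bounded level set whenever its cluster points have corank at most two. With free real coefficients, the CG recurrence can reach a global minimizer of any analytic function that has one, in $2n$ iterations from almost every start.

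Both results are theoretical. The constants are large, no numerical efficiency is claimed, and Theorem 3 supplies no closed formula for $\beta_k$. Whether positive step-lengths alone can make Eq. 3 nearly linearly convergent in every corank is not settled here.

## SIGNIFICANCE STATEMENT

This study shows that the slow convergence of a hybrid CG method at singular points can come from its line search. It extends nearly linear convergence by step-length choice to nonconvex analytic singularities of corank two and arbitrary order. It also gives an analogue of quadratic termination for analytic functions, with free coefficients and almost every starting point.
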